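\documentclass[a4paper,11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.7cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\div}{\operatorname{div}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\hn}{\hat\nabla}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Identification of the conduction tensor, activation sites and instants in a viscous Eikonal equation from paced arrival times at one point}
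\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the viscous Eikonal model of cardiac activation on a smooth bounded domain of dimension $d\ge2$, with a Lipschitz continuous conduction tensor and any fixed positive viscosity. The activation instants are varied on an arbitrarily small patch of one activation site, and the arrival time of the wave is recorded at one point. We prove that these times, known exactly for all smooth pacing patterns, determine the domain, the anisotropic tensor, all activation sites and their instants, up to a change of coordinates which has constant Jacobian and fixes the patch. This ambiguity is unavoidable. It disappears if the tensor is known up to a scalar function and one knows on which side of the patch the tissue lies. The corresponding statements for the inviscid model and for the model with squared gradient are false. The proof combines a Runge theorem for the nonlinear equation with the concavity of the arrival time.
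\end{abstract}

\section{Introduction}

We study which parameters of a model of cardiac excitation can be recovered from arrival times. The activation time $T$ of the tissue $\Omega$ is described by the viscous Eikonal equation
\begin{equation}\label{eq:intro}
\left\{
\begin{aligned}
-\eps\div(M\nabla T)+\sqrt{\beta+M\nabla T\cdot\nabla T}&=1&&\text{in }\Omega,\\
T&=u_i&&\text{on }\Gamma_i,\quad i=0,\dots,n,\\
M\nabla T\cdot\nu&=0&&\text{on }\Gamma_N,
\end{aligned}\right.
\end{equation}
see \cite{CGR,KT}. The wave starts from the activation sites $\Gamma_i$ at the instants $u_i$. The tensor $M$ encodes fiber directions and conduction velocities, and the insulated surface $\Gamma_N$, with outer normal $\nu$, contains the epicardium.

Kunisch and Trautmann \cite{KT} fit the instants to epicardial values of $T$. For known sites and known $M$ they show that the Gauss--Newton matrix is positive definite, and they recover sites and instants together in numerical experiments. In a patient the tensor is unknown as well, and one would like to know whether arrival times can separate these three unknowns at all. We show that they can if the tissue is paced, that is, if the instants can be prescribed on a small patch $\Sigma$. In fact one recording point is enough. By Theorem~\ref{thm:main}, the map from pacing patterns to the arrival time at this point determines every ingredient of \eqref{eq:intro}, up to the changes of coordinates which preserve the form of the problem. We assume that $\partial\Omega$ is smooth and, as in \cite{KT}, that $M$ is Lipschitz continuous. No condition is placed on the size of $\eps>0$, on the geodesics of the medium or on the topology of $\Omega$. The result concerns exact data from infinitely many experiments. We obtain stability only in certain finite dimensional classes.

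Let us comment on earlier work. For Eikonal models there are numerical methods which locate activation sites \cite{KNPT,GEASI} or estimate the tensor \cite{PIEMAP}, and identifiability from the electrocardiogram is examined computationally in \cite{GGPP}. For models of the transmembrane potential, cavities are identified in \cite{ABFPV}, and the recovery of an anisotropic conductivity from a Neumann-to-Dirichlet map is studied in \cite{BFPS}. Mathematically our question is a relative of the anisotropic Calder\'on problem. Recent preprints solve that problem for smooth metrics, with the Dirichlet-to-Neumann map given on one patch \cite{OAI,Loc}, and Lin \cite{Lin} builds on this to treat smooth quasilinear equations. These works measure a function for every input, and they obtain the metric from a linear problem. Here we measure one number, and the first linearization of the data is a single Poisson kernel. The closest result is due to Salo and Tzou \cite{ST}, who recover $q$ in $\Delta_gv+qv^m=0$ from measurements at one boundary point. There the metric $g$ is known, and it is Euclidean or has a special structure. For nonlinear wave equations, Tzou \cite{Tzou} recovers a metric from time dependent observations at one point.

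The method of \cite{ST} treats the nonlinearity as a small perturbation of a linear equation. In \eqref{eq:intro} with $\beta=0$ the two terms on the left have the same homogeneity, so no choice of amplitude makes one of them small. We use a different mechanism. The square root is almost affine where the gradient is large. We produce an activation time whose gradient is very large on most of $\Omega$ but moderate on a few small balls. Second differences of the data then see only these balls. In a second model with the same data we have no control of the solution. However, by convexity all its contributions to the second differences have the same sign, and this forces them to concentrate at finitely many points too. This yields a correspondence between the points of the two models. Three ideas are taken from elsewhere. The passage from linear to nonlinear approximation by a fixed point argument comes from control theory \cite{FPZ,FZ}. Combining a sign with Runge approximation is the principle behind localized potentials \cite{Geb}. Describing a point by the behavior of all solutions at it is the idea of the Poisson embedding \cite{LLS}.

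The paper is organized as follows. Section~\ref{sec:problem} states the problem and the theorem. Section~\ref{sec:well} treats the linearized, adjoint and state equations, and Section~\ref{sec:runge} shows that paced gradients are dense in measure. In Section~\ref{sec:second} we analyze second differences of the data, and in Section~\ref{sec:ident} we identify the parameters. Section~\ref{sec:ex} contains consequences, among them a version with spherical pacing sites and constant instants as in \cite{KT}, and two counterexamples.

\section{Problem statement}\label{sec:problem}

For a symmetric positive definite matrix $A$ we write $|q|_A^2=Aq\cdot q$. Throughout, $d\ge2$.

\begin{definition}
A \emph{configuration} consists of
\begin{itemize}
\item a bounded connected open set $\Omega\subset\R^d$ with smooth boundary;
\item distinct connected components $\Gamma_0,\dots,\Gamma_n$ of $\partial\Omega$, $n\ge0$, with union $\Gamma_D$; the remainder $\Gamma_N=\partial\Omega\setminus\Gamma_D$ may be empty;
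\item instants $u_0,\dots,u_n\in\R$, regarded as a locally constant function $u$ on $\Gamma_D$;
\item a symmetric, uniformly positive definite $M\in W^{1,\infty}(\Omega)^{d\times d}$, and numbers $\eps>0$, $\beta\ge0$;
\item a recording point $y\in\Omega\cup\Gamma_N$.
\end{itemize}
A \emph{pacing patch} is a nonempty relatively open set $\Sigma\subset\Gamma_0$.
\end{definition}

The pacing patterns are the elements of $\cF=C_c^\infty(\Sigma)$, extended by zero to $\Gamma_D$. For $f\in\cF$ let $T_f$ be the solution of
\begin{equation}\label{eq:state}
\left\{
\begin{aligned}
-\eps\div(M\nabla T)+\sqrt{\beta+|\nabla T|_M^2}&=1&&\text{in }\Omega,\\
T&=u+f&&\text{on }\Gamma_D,\\
M\nabla T\cdot\nu&=0&&\text{on }\Gamma_N,
\end{aligned}\right.
\end{equation}
see Proposition~\ref{prop:state}. The data of the inverse problem are the values of
\[
F\colon\cF\to\R,\qquad F(f)=T_f(y).
\]
Objects which belong to two configurations are distinguished by an index $j=1,2$.

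\begin{theorem}\label{thm:main}
Let two configurations in $\R^d$ have a common pacing patch $\Sigma$. Then $F_1=F_2$ on $\cF$ if and only if $\eps_1=\eps_2$, $\beta_1=\beta_2$, and there is a $C^{1,1}$ diffeomorphism $\Phi\colon\overline\Omega_1\to\overline\Omega_2$ with
\begin{equation}\label{eq:gauge}
\begin{gathered}
\Phi|_\Sigma=\id,\qquad \det D\Phi\ \text{constant},\qquad M_2\circ\Phi=D\Phi\,M_1D\Phi^\top,\\
\Phi(\Gamma_D^1)=\Gamma_D^2,\qquad u^2\circ\Phi=u^1,\qquad \Phi(y_1)=y_2 .
\end{gathered}
\end{equation}
\end{theorem}

In particular the number of sites and the list of their instants are determined without any ambiguity. The ``if'' part is a change of variables in the weak form of \eqref{eq:state}, which gives $T_f^2\circ\Phi=T^1_f$. The ``only if'' part is proved in Sections~\ref{sec:well}--\ref{sec:ident}.

It is convenient to set
\[
A=\eps^2M,\qquad\gamma=\eps^2\beta,\qquad H(q)=\sqrt{\gamma+|q|_A^2},
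\]
where the dependence of $H$ on $x$ is suppressed. The differential equation becomes
\begin{equation}\label{eq:norm}
-\div(A\nabla T)+H(\nabla T)=\eps .
\end{equation}

\section{Well posedness of the linearized, adjoint and state equations}\label{sec:well}

The material of this section is standard, but we need it uniformly with respect to the drift. We fix $p\in(d,\infty)$ and put
\[
X=\{v\in W^{2,p}(\Omega): A\nabla v\cdot\nu=0\text{ on }\Gamma_N\},\qquad X_0=\{v\in X:v=0\text{ on }\Gamma_D\}.
\]
These spaces embed compactly into $C^1(\overline\Omega)$. The set of drifts
\[
\cB=\{b\in L^\infty(\Omega)^d:|b|_{A^{-1}}\le1\text{ a.e.}\}
\]
always carries the weak-$*$ topology. It is convex, compact and metrizable. We call $b$ a \emph{unit drift} if $|b|_{A^{-1}}=1$ a.e. For $b\in\cB$ let
\[
L_bv=-\div(A\nabla v)+b\cdot\nabla v .
\]

\begin{lemma}\label{lem:lin}
Let $b\in\cB$.
\begin{enumerate}
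\item[(a)] If $v\in X$, $L_bv\ge0$ in $\Omega$ and $v\ge0$ on $\Gamma_D$, then $v\equiv0$ or $v>0$ on $\Omega\cup\Gamma_N$.
\item[(b)] For $s\in L^p(\Omega)$ and $g\in W^{2-1/p,p}(\Gamma_D)$ there is exactly one $v\in X$ with $L_bv=s$ and $v|_{\Gamma_D}=g$. It satisfies $\|v\|_{W^{2,p}}\le C(\|s\|_{L^p}+\|g\|_{W^{2-1/p,p}})$ with $C$ independent of $b$.
\item[(c)] If $g$ is fixed, $b_k\to b$ in $\cB$ and $s_k\rightharpoonup s$ in $L^p(\Omega)$, then the solutions converge in $C^1(\overline\Omega)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $v\le0$ somewhere on $\Omega\cup\Gamma_N$, then $v$ attains its minimum on this set. The strong maximum principle and Hopf's lemma, which hold for $W^{2,p}$ solutions (see \cite[Theorem 9.6]{GT} and its proof), show that $v$ is constant, hence zero. This gives (a) and uniqueness in (b).

The sets $\Gamma_D$ and $\Gamma_N$ are disjoint and compact. By the $L^p$ theory for Lipschitz coefficients \cite[Chapter 2]{Gri}, the problem in (b) is therefore Fredholm of index zero, and the estimate holds uniformly in $b$ with an additional term $C\|v\|_{C^1}$. Existence follows. If the additional term could not be dropped, there would be $b_k\to b$ and $v_k$ with $\|v_k\|_{C^1}=1$ whose data tend to zero. A subsequence converges to some $v$, weakly in $W^{2,p}$ and strongly in $C^1$. Then $b_k\cdot\nabla v_k\rightharpoonup b\cdot\nabla v$, so $v$ is a nonzero solution with zero data, a contradiction. The same passage to the limit proves (c).
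\end{proof}

We write $G_bs$ for the solution with $g=0$, and $h_{b,f}$ for the solution with $s=0$ and $g=f\in\cF$. By (a), $\|h_{b,f}\|_\infty\le\|f\|_\infty$.

\begin{proposition}\label{prop:state}
For every $\eps>0$ and $g\in W^{2-1/p,p}(\Gamma_D)$, equation \eqref{eq:norm} has exactly one solution $T\in X$ with $T|_{\Gamma_D}=g$. Moreover
\begin{equation}\label{eq:lip}
\|T_f-T_{f'}\|_{W^{2,p}}\le C\|f-f'\|_{W^{2-1/p,p}}\qquad\text{for all }f,f'\in\cF .
\end{equation}
\end{proposition}

\begin{proof}
For measurable vector fields $q,q'$ we have
\begin{equation}\label{eq:secant}
H(q)-H(q')=b\cdot(q-q'),\qquad b=\frac{A(q+q')}{H(q)+H(q')}\in\cB .
\end{equation}
Here and below $0/0=0$. Hence the difference of two solutions solves $L_bv=0$ for some $b\in\cB$, which gives uniqueness and \eqref{eq:lip}. For existence, let $\mathcal K(v)\in X$ solve $L_0\mathcal K(v)=\eps-H(\nabla v)$ with boundary values $g$. The map $\mathcal K$ is continuous and compact on $C^1(\overline\Omega)$. If $v=\lambda\mathcal K(v)$ with $\lambda\in[0,1]$, then \eqref{eq:secant} with $q'=0$ gives $L_{\lambda b}v=\lambda(\eps-\sqrt\gamma)$. These $v$ are bounded by Lemma~\ref{lem:lin}(b), and Schaefer's theorem applies.
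\end{proof}

We turn to the adjoint equation. For a bounded linear functional $\ell$ on $X$, the \emph{adjoint state} is the function $z\in L^{p'}(\Omega)$ which represents $\ell\circ G_b$. Thus
\begin{equation}\label{eq:adj}
\int_\Omega z\,L_bv\dd x=\ell(v)\qquad\text{for all }v\in X_0 .
\end{equation}
We say that $z\in L^{p'}(O)$ solves the adjoint equation in an open set $O$ if $\int zL_bv\dd x=0$ for all $v\in C_c^\infty(O)$. We use two known facts, valid for Lipschitz, uniformly positive definite $A$ and bounded $b$.
\begin{enumerate}
\item[(R)] Such a $z$ belongs to $W^{1,t}_{\rm loc}(O)$ for all $t<\infty$ and solves $\div(A\nabla z+bz)=0$ weakly. Its local norms are bounded by $C\|z\|_{L^{p'}}$, uniformly for $b\in\cB$.
\item[(U)] If $O$ is connected and $z$ vanishes on a nonempty open subset, then $z=0$ in $O$.
\end{enumerate}
For (R), note that $z\in L^t_{\rm loc}$ implies $\div(A\nabla(\chi z))\in W^{-1,t}$ for every cut-off function $\chi$. Hence $z\in W^{1,t}_{\rm loc}$ by duality, and one iterates with the Sobolev embedding. Fact (U) is contained in \cite{KoTa}; the case $d=2$ follows by adding a variable.

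Let $w_b$ be the adjoint state of $\ell(v)=v(y)$. It is bounded in $L^{p'}$ uniformly in $b$. Lemma~\ref{lem:lin}(a), applied to $G_b\mathbf 1_E$ for sets $E$ of positive measure, shows that $w_b>0$ a.e. By (R), $w_b$ is continuous on $\Omega\setminus\{y\}$. By (R) and Lemma~\ref{lem:lin}(c),
\begin{equation}\label{eq:wconv}
b_k\to b\text{ in }\cB\quad\Longrightarrow\quad w_{b_k}\to w_b\ \text{ locally uniformly in }\Omega\setminus\{y\}.
\end{equation}

\section{Approximation by paced solutions}\label{sec:runge}

Let $X_\Sigma=\{v\in X:v|_{\Gamma_D}\in\cF\}$, and for $x\in\overline\Omega$ put
\[
J_x=\{(v(x),\nabla v(x)):v\in X_\Sigma\},\qquad R_x=\{\nabla v(x):v\in X_\Sigma\}.
\]
By the trace theorem, a function in $W^{2,p}(\Omega)$ which vanishes on $\partial\Omega$ can have any conormal derivative in $W^{1-1/p,p}(\partial\Omega)$. Consequently
\begin{equation}\label{eq:R}
R_x=\begin{cases}\R^d,&x\in\Omega\cup\Sigma,\\ \R\nu(x),&x\in\Gamma_D\setminus\Sigma,\\ \{q:A(x)q\cdot\nu(x)=0\},&x\in\Gamma_N.\end{cases}
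\end{equation}
In particular $R_x\ne\{0\}$ for every $x\in\overline\Omega$.

\begin{lemma}\label{lem:runge}
Let $b\in\cB$.
\begin{enumerate}
\item[(a)] Let $K\subset\Omega$ be a finite union of disjoint closed balls, and let $k$ be a $W^{2,p}$ solution of $L_bk=0$ near $K$. Then $k$ can be approximated in $C^1(K)$ by functions $h_{b,f}$, $f\in\cF$.
\item[(b)] For distinct $x_1,\dots,x_m\in\overline\Omega$, the map $f\mapsto(h_{b,f}(x_i),\nabla h_{b,f}(x_i))_{i=1}^m$ sends $\cF$ onto $\prod_iJ_{x_i}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (b) put $K=\{x_1,\dots,x_m\}$. In both cases $\Omega\setminus K$ is connected. Let $\ell$ be a bounded functional on $X$ which annihilates all $h_{b,f}$ and all functions vanishing near $K$. We claim that its adjoint state $z$ vanishes on $\Omega\setminus K$.

Take a small ball $O$ centered on $\Sigma$ with $\overline O\cap K=\emptyset$ and $\overline O\cap\partial\Omega\subset\Sigma$. For $v\in C_c^\infty(O)$ we have $v-h_{b,v|_\Sigma}\in X_0$, so \eqref{eq:adj} gives $\int_\Omega zL_bv\dd x=0$. Extend $A$ to $O$ as a Lipschitz positive definite matrix, and extend $b$ and $z$ by zero. Then $z$ solves the adjoint equation in $(\Omega\setminus K)\cup O$, and (U) proves the claim.

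(a) Let $\ell$ be a functional on $C^1(K)$ which annihilates all $h_{b,f}$. With a cut-off function $\chi$ equal to one near $K$ we get $\ell(k)=\int_KzL_b(\chi k)\dd x=0$. The Hahn--Banach theorem gives the assertion.

(b) Let $\ell$ be a linear combination of values and first derivatives at the $x_i$ which annihilates all $h_{b,f}$. Then $z=0$ a.e., so $\ell$ vanishes on $X_0$, and hence on $X_\Sigma$. It remains to see that $X_\Sigma$ realizes every element of $\prod_iJ_{x_i}$. Let $v\in X_\Sigma$, and let $\chi$ be smooth, equal to one near $x_i$ and zero near the other points. The conormal derivative $g$ of $\chi v$ on $\Gamma_N$ vanishes near $K$. Choose $\psi\in W^{2,p}(\Omega)$ with zero trace and with conormal derivative $g$ on $\Gamma_N$. After multiplication by a cut-off function equal to one on $\supp g$, we may assume $\psi=0$ near $K$. Then $\chi v-\psi\in X_\Sigma$ agrees with $v$ near $x_i$ and vanishes near the other points.
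\end{proof}

\begin{theorem}\label{thm:dense}
For every measurable $Y\colon\Omega\to\R^d$ and every $\delta>0$ there is $f\in\cF$ such that $|\nabla T_f-Y|\le\delta$ outside a set of measure at most $\delta$.
\end{theorem}

\begin{proof}
\emph{1. A nonlinear Runge theorem.} Let $K$ be as in Lemma~\ref{lem:runge}(a), and let $\phi$ be a $W^{2,p}$ solution of \eqref{eq:norm} near $K$. We show that $\|T_f-\phi\|_{C^1(K)}<\delta$ for some $f$. Gluing $\phi$ to $T_0$ by a cut-off function, we may assume $\phi\in X$ and $\phi=u$ on $\Gamma_D$. The residual $s=\eps+\div(A\nabla\phi)-H(\nabla\phi)$ vanishes near $K$. By Lemma~\ref{lem:runge}(a), each $b\in\cB$ admits an $f$ with
\begin{equation}\label{eq:select}
\|G_bs+h_{b,f}\|_{C^1(K)}<\delta .
\end{equation}
This condition is convex in $f$, and it is open in $b$ by Lemma~\ref{lem:lin}(c). A finite partition of unity on $\cB$ therefore gives a continuous map $b\mapsto f(b)$, with values in a finite dimensional subspace of $\cF$, which satisfies \eqref{eq:select}. Define
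\[
\Psi(b)=\{b'\in\cB: b'\cdot\nabla(T_{f(b)}-\phi)=H(\nabla T_{f(b)})-H(\nabla\phi)\text{ a.e.}\}.
\]
These sets are convex, and they are nonempty by \eqref{eq:secant}. The graph of $\Psi$ is closed, because $b\mapsto T_{f(b)}$ is continuous into $C^1(\overline\Omega)$. By the Kakutani--Fan--Glicksberg theorem there is $b\in\Psi(b)$. For $f=f(b)$ we have $L_b(T_f-\phi)=s$. Thus $T_f-\phi=G_bs+h_{b,f}$, and \eqref{eq:select} is the desired estimate.

\emph{2. Local solutions.} Let $B$ be a ball of radius $\varrho$ with $\overline B\subset\Omega$, and let $q\in\R^d$. Proposition~\ref{prop:state}, applied in $B$, gives a solution $\phi$ of \eqref{eq:norm} with $\phi=q\cdot x$ on $\partial B$. The function $\psi=\phi-q\cdot x$ has zero trace and satisfies
\[
-\div(A\nabla\psi)=\eps+\div(Aq)-H(q+\nabla\psi).
\]
The $W^{2,p}$ estimate, rescaled to the unit ball, gives $\|\nabla\psi\|_\infty\le C\varrho(1+|q|+\|\nabla\psi\|_\infty)$ with $C$ independent of $B$ and $q$. For small $\varrho$ we obtain $\|\nabla\phi-q\|_\infty\le2C\varrho(1+|q|)$.

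\emph{3. Conclusion.} Continuous fields are dense in measure, so let $Y\in C(\overline\Omega)^d$. By Vitali's theorem, finitely many disjoint balls of arbitrarily small radii cover $\Omega$ up to a set of arbitrarily small measure. In each ball take the solution of Step 2, with $q$ the value of $Y$ at the center. Then apply Step 1 on slightly smaller concentric balls.
\end{proof}

\section{Second differences of $F$}\label{sec:second}

For $P,Q\in\R^{d+1}$ let
\[
e(P,Q)=|P+Q|-|P|-\frac{P}{|P|}\cdot Q .
\]
For $P\ne0$ we denote by $Q^\perp$ the component of $Q$ orthogonal to $P$.

\begin{lemma}\label{lem:e}
The function $e(P,\cdot)$ is $2$-Lipschitz, and $0\le e(P,Q)\le2|Q|$. Moreover
\begin{gather}
2|Q|-2|P|\le e(P,Q)+e(P,-Q)\le2|Q|,\label{eq:e1}\\
\frac{|Q^\perp|^2}{3|P|}\le e(P,Q)\le\frac{|Q^\perp|^2}{|P|}\qquad\text{if }P\ne0\text{ and }|Q|\le|P|/2.\label{eq:e2}
\end{gather}
\end{lemma}

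\begin{proof}
All claims except \eqref{eq:e2} follow from convexity and the triangle inequality. For \eqref{eq:e2} write $e(P,Q)=|Q^\perp|^2/(|P+Q|+|P|+P\cdot Q/|P|)$. The denominator lies between $|P|$ and $3|P|$.
\end{proof}

From here to the end of Section~\ref{sec:ident} we consider two configurations with a common patch $\Sigma$ and with $F_1=F_2$. The next proposition is the central step.

\begin{proposition}\label{prop:second}
Let $b_1\in\cB_1$ be a unit drift, and let $x_1,\dots,x_m\in\Omega_1\setminus\{y_1\}$ be distinct points with $w_{b_1}(x_i)>0$. Then there are $b_2\in\cB_2$, numbers $a_i>0$ and a finite nonnegative measure $\mu$ on $\overline\Omega_2$ such that, for all $f\in\cF$,
\begin{gather}
\sum_{i=1}^ma_i|\nabla h^1_{b_1,f}(x_i)|_{A_1}=\int_{\overline\Omega_2}|\nabla h^2_{b_2,f}|_{A_2}\dd\mu,\label{eq:main}\\
h^1_{b_1,f}(y_1)=h^2_{b_2,f}(y_2).\label{eq:y}
\end{gather}
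\end{proposition}

\begin{proof}
\emph{1. An exact identity.} Let $r$ run through a sequence tending to zero, and let $B_r$ be the union of the balls of radius $r$ about the $x_i$. By Theorem~\ref{thm:dense} there are $g_r\in\cF$ and sets $Z_r\subset\Omega_1$ such that
\begin{equation}\label{eq:back}
\big|\nabla T^1_{g_r}-r^{-d-2}\mathbf 1_{\Omega_1\setminus B_r}A_1^{-1}b_1\big|\le1\quad\text{outside }Z_r,\qquad |Z_r|\le r^{p(d+1)}.
\end{equation}
We use the same pattern $g_r$ in both configurations. In each of them, omitting the index $j$, define
\[
P=r\big(\sqrt\gamma,A^{1/2}\nabla T_{g_r}\big),\qquad b^r=\frac{A\nabla T_{g_r}}{H(\nabla T_{g_r})}\in\cB,\qquad \mathrm dm_r=r^{-d}w_{b^r}\dd x .
\]
We write $\hn v=(0,A^{1/2}\nabla v)$, so that $|\hn v|=|\nabla v|_A$. For $f\in\cF$ put
\[
\kappa_f=r\,(T_{g_r+f/r}-T_{g_r}),\qquad e_f=e(P,\hn\kappa_f),\qquad\eta_f=h_{b^r,f}-\kappa_f .
\]
These functions depend on $r$. By \eqref{eq:lip}, $\|\kappa_f\|_{C^1}$ and $\|e_f\|_\infty$ stay bounded for fixed $f$. Subtracting the two state equations gives $L_{b^r}\kappa_f=-e_f$, that is, $\eta_f=G_{b^r}e_f$. Since $h_{b^r,f}$ is linear in $f$, we obtain
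\begin{equation}\label{eq:exact}
r^{1-d}\big(2F(g_r)-F(g_r+f/r)-F(g_r-f/r)\big)=\int_\Omega(e_f+e_{-f})\dd m_r .
\end{equation}
Thus the right side has the same value in both configurations. So does $\kappa_f(y)$.

\emph{2. The first configuration.} By \eqref{eq:back}, $b^r\to b_1$ in measure, hence in $\cB_1$. Outside $B_r\cup Z_r$ we have $|P|\ge r^{-d-1}/2$ for small $r$, and so $e_f\le Cr^{d+1}$ there by \eqref{eq:e2}. Therefore $e_f\to0$ in $L^p$, and $\kappa_f\to h^1_{b_1,f}$ in $C^1(\overline\Omega_1)$. The complement of $B_r\cup Z_r$ contributes $O(r)$ to \eqref{eq:exact}. So does $Z_r$, because $m_r(Z_r)\le Cr^{-d}|Z_r|^{1/p}$. On $B_r\setminus Z_r$ we have $|P|\le Cr$, so \eqref{eq:e1} gives $e_f+e_{-f}=2|\nabla h^1_{b_1,f}|_{A_1}+o(1)$ uniformly. In view of \eqref{eq:wconv},
\begin{equation}\label{eq:limit}
\lim_{r\to0}\int_\Omega(e_f+e_{-f})\dd m_r=2N(f),\qquad N(f):=\sum_ia_i|\nabla h^1_{b_1,f}(x_i)|_{A_1},
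\end{equation}
where $a_i$ is $w_{b_1}(x_i)$ times the volume of the unit ball. By \eqref{eq:exact} the same limit holds in the second configuration. We work in that configuration from now on.

\emph{3. The remainders $\eta_f$.} We pass to a subsequence with $b^r\to b_2$ in $\cB_2$ and write $h_f=h^2_{b_2,f}$. By \eqref{eq:limit}, $\eta_f(y_2)=r^d\int e_f\dd m_r\to0$. Let $\bar e\ge0$ be a weak limit point of $e_f$ in $L^p$. Lemma~\ref{lem:lin}(c) gives $(G_{b_2}\bar e)(y_2)=0$, so $\bar e=0$. Hence
\begin{equation}\label{eq:C1}
\eta_f\to0\quad\text{and}\quad\kappa_f\to h_f\qquad\text{in }C^1(\overline\Omega_2),
\end{equation}
which proves \eqref{eq:y}. Since the mass of $m_r$ is unbounded, we also need a weighted estimate. The function $\eta_f^2$ lies in $X_0$, and $L_{b^r}(\eta_f^2)=2\eta_fe_f-2|\hn\eta_f|^2$. Integration against $w_{b^r}$ gives the nonnegative number $\eta_f(y_2)^2$. Thus
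\begin{equation}\label{eq:energy}
\int|\hn\eta_f|^2\dd m_r\le\|\eta_f\|_\infty\int e_f\dd m_r\to0 .
\end{equation}

\emph{4. The region where $P$ is bounded.} By \eqref{eq:e1} and \eqref{eq:C1}, uniformly on $\Omega_2$,
\begin{equation}\label{eq:two}
2|\hn h_f|-2|P|-o(1)\le e_f+e_{-f}\le2|\hn h_f|+o(1).
\end{equation}
By Lemma~\ref{lem:runge}(b), \eqref{eq:R} and compactness, there are $f_1,\dots,f_l\in\cF$ with $\max_i|\hn h_{f_i}|\ge1$ on $\overline\Omega_2$. Let $R\in\mathbb N$. Applying \eqref{eq:two} and \eqref{eq:limit} to the patterns $(R+1)f_i$ shows that $m_r(\{|P|\le R\})$ is bounded. Along a diagonal subsequence, the restrictions of $m_r$ to $\{|P|\le R\}$ converge weakly-$*$ to measures $\mu_R$ on $\overline\Omega_2$, which increase with $R$. For $t>0$, \eqref{eq:two} applied to $tf$ gives
\[
tN(f)=N(tf)\ge\int\big(t|\hn h_f|-R\big)\dd\mu_R .
\]
Divide by $t$, let $t\to\infty$, and then let $R\to\infty$. For $\mu=\sup_R\mu_R$ we get
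\begin{equation}\label{eq:lower}
N(f)\ge\int|\hn h_f|\dd\mu .
\end{equation}
The choices $f=f_i$ show that $\mu$ is finite.

\emph{5. The region where $P$ is large.} Here $e$ behaves quadratically, whereas $N$ is homogeneous of degree one. Fix $f$ and $t\ge1$. Choose $R\in\mathbb N$ such that $|\hn\kappa_{\pm f}|$ and $|\hn\kappa_{tf}|$ are at most $R/2$ for all $r$. By linearity of $h_{b^r,f}$,
\[
\kappa_{\pm f}=\pm t^{-1}(\kappa_{tf}+\eta_{tf})-\eta_{\pm f}.
\]
On $\{|P|>R\}$ the two inequalities in \eqref{eq:e2} therefore give
\[
e_{\pm f}\le\frac{|(\hn\kappa_{\pm f})^\perp|^2}{|P|}\le\frac9{t^2}\,e_{tf}+3|\hn\eta_{tf}|^2+3|\hn\eta_{\pm f}|^2 .
\]
By \eqref{eq:limit} and \eqref{eq:energy},
\[
\limsup_{r\to0}\int_{\{|P|>R\}}(e_f+e_{-f})\dd m_r\le\frac{18}{t^2}\cdot2N(tf)=\frac{36}tN(f).
\]
On $\{|P|\le R\}$ we use the upper bound in \eqref{eq:two}. Altogether $N(f)\le\int|\hn h_f|\dd\mu+18N(f)/t$. Letting $t\to\infty$ and recalling \eqref{eq:lower} proves \eqref{eq:main}.
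\end{proof}

\begin{proposition}\label{prop:match}
For every unit drift $b_1\in\cB_1$ there are $b_2\in\cB_2$ satisfying \eqref{eq:y}, a homeomorphism $\Phi\colon\overline\Omega_1\to\overline\Omega_2$ with $\Phi(\Omega_1)=\Omega_2$ and $\Phi|_\Sigma=\id$, and a function $c>0$ such that
\begin{equation}\label{eq:match}
|\nabla h^1_{b_1,f}(x)|_{A_1}=c(x)\,|\nabla h^2_{b_2,f}(\Phi(x))|_{A_2}\qquad\text{for all }x\in\overline\Omega_1,\ f\in\cF .
\end{equation}
\end{proposition}

\begin{proof}
We say that $x\in\overline\Omega_1$ and $x'\in\overline\Omega_2$ are \emph{related} for $b_2$ if the seminorms $f\mapsto|\nabla h^1_{b_1,f}(x)|_{A_1}$ and $f\mapsto|\nabla h^2_{b_2,f}(x')|_{A_2}$ are positive multiples of each other. By Lemma~\ref{lem:runge}(b) and \eqref{eq:R}, none of these seminorms is zero, and for fixed $b_2$ each point is related to at most one point. The relation is closed in $(x,x',b_2)$. Indeed, the seminorms converge pointwise by Lemma~\ref{lem:lin}(c), and the factors stay away from $0$ and $\infty$ because both limits are nonzero.

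\emph{1. Finitely many points.} We show that each $x_i$ in Proposition~\ref{prop:second} is related to some point. The patterns with $N(f)=0$ form a subspace of codimension $md$. For them $\nabla h^2_{b_2,f}=0$ on $\supp\mu$. By Lemma~\ref{lem:runge}(b), $\supp\mu$ thus consists of at most $md$ points $x'_k$. The maps
\[
f\mapsto(\nabla h^1_{b_1,f}(x_i))_i\in(\R^d)^m,\qquad f\mapsto(\nabla h^2_{b_2,f}(x_k'))_k\in\prod_kR_{x_k'}
\]
are onto. By \eqref{eq:main} they induce a linear isometry between two $\ell^1$-sums of Euclidean spaces. The extreme points of the unit ball of such a sum form the disjoint union of the unit spheres of the summands. As $d\ge2$, the connected components of this set on the first side are the $m$ spheres. The isometry maps components onto components, and hence each summand onto a summand. This is the claim.

\emph{2. All points.} Choose a sequence of distinct points $x_i\in\Omega_1\setminus\{y_1\}$ with $w_{b_1}(x_i)>0$ which is dense in $\Omega_1$. Apply Step 1 to $x_1,\dots,x_m$, and let $b_2$ be a limit point of the resulting drifts as $m\to\infty$. Identity \eqref{eq:y} passes to the limit. By closedness and compactness every $x_i$, and then every $x\in\overline\Omega_1$, is related for $b_2$ to a point $\Phi(x)\in\overline\Omega_2$. The map $\Phi$ is injective, and it is continuous because its graph is closed.

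\emph{3. The boundary.} Suppose that one of two related points, say $a$, lies in $\Sigma$, and that the other one, $a'$, is different from $a$. Take patterns $f_k$ with $\|f_k\|_\infty\to0$, with supports shrinking to $a$, and with tangential gradient of length one at $a$. In the configuration of $a'$ the solutions tend to zero uniformly, so their gradients at $a'$ tend to zero by local $W^{2,p}$ estimates. In the configuration of $a$ the gradients at $a$ do not. This is a contradiction. Hence $\Phi|_\Sigma=\id$ and $\Phi^{-1}(\Sigma)=\Sigma$.

Related points have spaces $R_x$ of equal dimension. By \eqref{eq:R} it follows that $\Phi(\Omega_1)\subset\Omega_2$ and $\Phi(\partial\Omega_1)\subset\partial\Omega_2$. So $\Phi(\Omega_1)=\Phi(\overline\Omega_1)\cap\Omega_2$ is closed in $\Omega_2$. It is open by invariance of domain, and therefore equals $\Omega_2$. By compactness, $\Phi$ is a homeomorphism of the closures.
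\end{proof}

\section{Identification of the parameters}\label{sec:ident}

So far $\Phi$ is only continuous, and it relates only gradients. We first pass to values.

\begin{lemma}\label{lem:values}
In Proposition~\ref{prop:match}, $h^2_{b_2,f}\circ\Phi=h^1_{b_1,f}$ for all $f\in\cF$. The map $\Phi\colon\Omega_1\to\Omega_2$ is a $C^1$ diffeomorphism of class $W^{2,p}_{\rm loc}$, and
\begin{equation}\label{eq:conf}
D\Phi\,A_1D\Phi^\top=c^2A_2\circ\Phi .
\end{equation}
\end{lemma}

\begin{proof}
We write $h^j_f=h^j_{b_j,f}$.

\emph{1. Solutions as coordinates.} Let $x_0\in\Omega_1\cup\Sigma$. Choose $f_1,\dots,f_d$ such that the vectors $\nabla h^1_{f_i}(x_0)$ are independent. By \eqref{eq:match} the vectors $\nabla h^2_{f_i}(\Phi(x_0))$ are independent too. Let $O$ be the intersection of $\Omega_1$ with a small ball about $x_0$. Then $O$ is connected, and the maps $z_j=(h^j_{f_1},\dots,h^j_{f_d})$ are $C^1$ charts on the closures of $O$ and $\Phi(O)$, respectively. We set
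\[
h^j_f=\phi^j_f\circ z_j,\qquad\Theta=z_2\circ\Phi\circ z_1^{-1}\quad\text{on }z_1(O).
\]
For $x\in O$ and $\lambda=\nabla\phi_f^1(z_1(x))$, the pattern $f-\sum_i\lambda_if_i$ makes the left side of \eqref{eq:match} vanish. Hence
\begin{equation}\label{eq:grad}
\nabla\phi^1_f=(\nabla\phi^2_f)\circ\Theta .
\end{equation}
Since the coordinates are solutions, the equation $L_{b_j}(\phi\circ z_j)=0$ is equivalent to $\tr(a_jD^2\phi)=0$, where $a_j\circ z_j=Dz_jA_jDz_j^\top$. The matrix $a_j$ is H\"older continuous. So $\phi^j_f$ is of class $C^2$ in the interior, with Schauder estimates \cite[Theorems 9.19 and 6.2]{GT}.

\emph{2. The derivative of $\Theta$.} Fix $\zeta\in z_1(O)$, and put $\zeta'=\Theta(\zeta)$ and $a=a_2(\zeta')$. We claim that the Hessians $D^2\phi^2_f(\zeta')$ fill the space of symmetric matrices $S$ with $\tr(aS)=0$. Given $S$, solve $\tr(a_2D^2\phi)=0$ in a ball about $\zeta'$ with boundary values $\frac12S(\cdot-\zeta')\cdot(\cdot-\zeta')$. By rescaling and Schauder estimates, $D^2\phi(\zeta')\to S$ as the radius tends to zero. By Lemma~\ref{lem:runge}(a) and Schauder estimates, $D^2\phi(\zeta')$ is in turn a limit of Hessians $D^2\phi_f^2(\zeta')$. These form a linear space, so the claim follows.

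One of these Hessians is invertible. For the corresponding $f$, \eqref{eq:grad} and the inverse function theorem show that $\Theta$ is $C^1$ near $\zeta$. Differentiating \eqref{eq:grad}, we see that $SD\Theta(\zeta)$ is symmetric for all $S$ as above. Equivalently, for $E=a^{-1/2}D\Theta(\zeta)a^{1/2}$, the matrix $SE$ is symmetric whenever $S$ is symmetric and trace free. Let $i\ne k$. The choice $S=e_ie_k^\top+e_ke_i^\top$ gives $E_{ii}=E_{kk}$. The choice $S=e_ie_i^\top-e_ke_k^\top$ gives $E_{ik}=-E_{ki}$, and $E_{il}=0$ for $l\notin\{i,k\}$. Thus $E$ is a multiple of the identity if $d\ge3$, and a multiple of a rotation if $d=2$. The same is then true of $E-I$.

\emph{3. Continuation.} We claim that $W=\Theta-\id$ is constant on $z_1(O)$ in each of two cases: if it is constant on a nonempty open subset, and if $x_0\in\Sigma$. In the second case $W$ extends continuously by zero to the image of $\Sigma$ near $z_1(x_0)$, because $\Phi=\id$ and $z_1=z_2$ on $\Sigma$.

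For $d\ge3$ we have $DW=\lambda I$ with a continuous function $\lambda$. Locally $W_i$ depends only on $\zeta_i$, and $\lambda=W_i'(\zeta_i)$ for every $i$. So $\lambda$ is constant and $W=\lambda\zeta+\text{const}$. In both cases $\lambda=0$.

For $d=2$ we have $|DW|^2\le C\det DW$, so $W$ is quasiregular. By the Stoilow factorization \cite[Chapter 5]{AIM}, $W=g\circ\chi$ with a homeomorphism $\chi$ of the plane and a holomorphic function $g$. This settles the first case. In the second case extend $W$ by zero to a full neighborhood of $z_1(x_0)$. Then $g$ is continuous and holomorphic off its zero set. By Rad\'o's theorem \cite[Chapter 12]{Rud} it is holomorphic. It vanishes on an open set, so $W=0$.

By \eqref{eq:grad}, $W$ is constant near $z_1(x)$ if and only if there is a neighborhood of $x$ on which all differences $h^2_f\circ\Phi-h^1_f$ are constant. The set of such $x\in\Omega_1$ is open. By the claim it is nonempty and relatively closed. So these differences are constant on $\Omega_1$, and they vanish on $\Sigma$. Consequently $\Phi=z_2^{-1}\circ z_1$ locally, which gives the stated regularity. The chain rule turns \eqref{eq:match} into \eqref{eq:conf}.
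\end{proof}

To remove the conformal factor $c$ we choose a drift which circulates in every open set.

\begin{lemma}\label{lem:swirl}
In every configuration there are a unit drift $b$, a bounded function $\rho$ which is positive a.e., and disjoint compact sets $K_i\subset\Omega$, $i\in\mathbb N$, of positive measure with the following properties. The $K_i$ cover $\Omega$ up to a null set, every nonempty open subset of $\Omega$ contains one of them, and
\begin{equation}\label{eq:swirl}
\int_{K_i}\rho\,b\cdot\nabla\psi\dd x=0\qquad\text{for all }i\text{ and all }\psi\in W^{1,1}_{\rm loc}(\Omega).
\end{equation}
\end{lemma}

\begin{proof}
Fix a compact nowhere dense set $\mathcal C\subset[0,1]$ of positive measure. To a ball with center $a$ and radius $\varrho$ we assign the compact nowhere dense set $\{x:|x-a|/\varrho\in\mathcal C\}$. It fills a fixed fraction of the ball. We choose finitely many such sets at each stage $m=1,2,\dots$. Let $O_m$ be the complement in $\Omega$ of the sets chosen earlier; it is open and dense. Take finitely many disjoint closed balls in $O_m$, of radius less than $1/m$, which cover at least half of its measure and whose centers are $1/m$-dense in $\Omega$. Add the sets assigned to them. Then $|O_m|\to0$, and the first two properties hold.

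On a set $K_i$ with center $a$ let $Z(x)=(a_2-x_2,x_1-a_1,0,\dots,0)$, $\rho=|Z|_{A^{-1}}$ and $b=Z/\rho$. The flow of $Z$ consists of rotations which preserve $K_i$. This gives \eqref{eq:swirl} for smooth $\psi$, and the general case follows by density.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $F_1=F_2$. Take $b_1$ from Lemma~\ref{lem:swirl}, and let $b_2$, $\Phi$ and $c$ be given by Proposition~\ref{prop:match}.

\emph{1. The tensor $A$.} By \eqref{eq:conf} the functions $c$ and $\psi=\log(c^{-2}|\det D\Phi|)$ are continuous and belong to $W^{1,p}_{\rm loc}(\Omega_1)$. A change of variables in the weak form of $L_{b_2}h^2_{b_2,f}=0$ shows that $v=h^2_{b_2,f}\circ\Phi$ satisfies
\[
-\div(A_1\nabla v)+\big(c^2D\Phi^{-1}(b_2\circ\Phi)-A_1\nabla\psi\big)\cdot\nabla v=0 .
\]
By Lemma~\ref{lem:values} also $L_{b_1}v=0$. Near each point, $d$ of these functions have independent gradients. Hence $b_1+A_1\nabla\psi=c^2D\Phi^{-1}(b_2\circ\Phi)$ a.e. By \eqref{eq:conf} the right side has $A_1^{-1}$-norm at most $c$. Therefore
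\[
1+2b_1\cdot\nabla\psi+|\nabla\psi|^2_{A_1}\le c^2\qquad\text{a.e.},
\]
and \eqref{eq:swirl} gives
\begin{equation}\label{eq:Ki}
\int_{K_i}\rho\,(1+|\nabla\psi|_{A_1}^2)\dd x\le\int_{K_i}\rho\,c^2\dd x\qquad\text{for all }i .
\end{equation}
The open set $\{c<1\}$ can thus contain no $K_i$, so $c\ge1$. Let $V_j=\int_{\Omega_j}(\det A_j)^{-1/2}\dd x$. By \eqref{eq:conf},
\[
V_2=\int_{\Omega_1}c^d(\det A_1)^{-1/2}\dd x\ge V_1 .
\]
The whole argument with the two configurations interchanged gives $V_1\ge V_2$. Hence $c\equiv1$. Now \eqref{eq:Ki} yields $\nabla\psi=0$ a.e., so $\det D\Phi$ is constant.

\emph{2. Regularity, sites and recording point.} We now have $(A_2^{-1}\circ\Phi)\partial_i\Phi\cdot\partial_k\Phi=(A_1^{-1})_{ik}$. In particular $D\Phi$ and its inverse are bounded. Put $t_{lik}=(A_2^{-1}\circ\Phi)\partial_l\partial_i\Phi\cdot\partial_k\Phi$. Differentiation shows that $t_{lik}+t_{lki}\in L^\infty(\Omega_1)$. Since
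\[
2t_{lik}=(t_{lik}+t_{lki})+(t_{ilk}+t_{ikl})-(t_{kli}+t_{kil}),
\]
we get $\Phi\in W^{2,\infty}(\Omega_1)^d$. Thus $\Phi$ is a $C^{1,1}$ diffeomorphism of the closures.

By Lemma~\ref{lem:lin}(a), $\Gamma_D\setminus\Sigma$ is the common zero set of the functions $h_{b,f}$. Lemma~\ref{lem:values} therefore gives $\Phi(\Gamma_D^1)=\Gamma_D^2$. By \eqref{eq:y}, every $h^2_{b_2,f}$ has the same value at $y_2$ and at $\Phi(y_1)$. Lemma~\ref{lem:runge}(b) implies $\Phi(y_1)=y_2$.

\emph{3. The instants and $\eps$.} We pull back the second problem, in the form \eqref{eq:norm}, by $\Phi$. Then $\Omega$, $\Gamma_D$, $A$ and $y$ are the same in both problems. The difference $v_f=T^1_f-T^2_f$ equals $u^1-u^2$ on $\Gamma_D$, vanishes at $y$, and solves
\begin{equation}\label{eq:diff}
L_{b(f)}v_f=\eps_1-\eps_2-\frac{\gamma_1-\gamma_2}{D_f},\qquad b(f)=\frac{A\nabla(T^1_f+T_f^2)}{D_f}\in\cB,
\end{equation}
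where $D_f=H_1(\nabla T_f^1)+H_2(\nabla T^2_f)\ge\sqrt{\gamma_1}+\sqrt{\gamma_2}$. The right side is bounded independently of $f$, and so is $\|v_f\|_{C^1}$.

For a unit drift $b$ let $k_b\in X$ solve $L_bk_b=\eps_1-\eps_2$ with $k_b=u^1-u^2$ on $\Gamma_D$. By Theorem~\ref{thm:dense} there are $f_m$ with $\nabla T^1_{f_m}-mA^{-1}b\to0$ in measure. Then $D_{f_m}\to\infty$ and $b(f_m)\to b$ in measure. Lemma~\ref{lem:lin}(c) gives $v_{f_m}\to k_b$. Hence $k_b(y)=0$ for every unit drift $b$.

Fix $b$, and choose unit drifts $b^\pm$ with $b^\pm\cdot\nabla k_b=\pm|\nabla k_b|_A$. The functions $k_{b^\pm}-k_b\in X_0$ vanish at $y$, and
\[
L_{b^\pm}(k_{b^\pm}-k_b)=b\cdot\nabla k_b\mp|\nabla k_b|_A .
\]
Each right side has a fixed sign, so it vanishes by Lemma~\ref{lem:lin}(a). Thus $\nabla k_b=0$, and $k_b\equiv0$. This proves $\eps_1=\eps_2$ and $u^1=u^2$.

\emph{4. The parameter $\beta$.} Now $v_f\in X_0$. If $\gamma_1\ne\gamma_2$, the right side of \eqref{eq:diff} has a strict sign, which contradicts $v_f(y)=0$. So $\gamma_1=\gamma_2$. Dividing $\gamma_j$ and $A_j$ by $\eps^2$ completes the proof.
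\end{proof}

\section{Consequences and examples}\label{sec:ex}

\subsection{Known fiber architecture}

In this subsection $M_0\in W^{1,\infty}(\R^d)^{d\times d}$ is a given symmetric, uniformly positive definite tensor. The choice $M_0=I$ corresponds to isotropic tissue.

\begin{corollary}\label{cor:iso}
Let two configurations have a common patch $\Sigma$ and the same outer normal on it, and let $M_j=\sigma_jM_0$ with scalar functions $\sigma_j$. If $F_1=F_2$, then the domains, sites, instants and recording points coincide, and so do $\sigma_j$, $\eps_j$ and $\beta_j$.
\end{corollary}

\begin{proof}
We show that \eqref{eq:gauge} forces $\Phi=\id$. We may assume $\det M_0=1$. Then $D\Phi M_0D\Phi^\top=\lambda M_0\circ\Phi$, where $\lambda^d=(\det D\Phi)^2$ is constant. On $\Sigma$ the matrix $D\Phi$ fixes all tangent vectors, so $\lambda=1$. There it is an orthogonal map for the scalar product given by $M_0^{-1}$, which fixes a hyperplane and preserves its sides. Hence $D\Phi=I$ on $\Sigma$.

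Let $v$ solve $\div(M_0\nabla v)=0$ in a ball containing $\overline\Omega_1\cup\overline\Omega_2$. Then $v\circ\Phi-v$ solves the same equation in $\Omega_1$ and has zero Cauchy data on $\Sigma$. Extension by zero and (U) give $v\circ\Phi=v$. Such functions $v$ separate points, by Lemma~\ref{lem:runge}(b) applied in the ball.
\end{proof}

The patterns used in the proof of Theorem~\ref{thm:main} are very large. For $\beta>0$ they need not be applied in an experiment.

\begin{corollary}\label{cor:small}
\begin{enumerate}
\item[(a)] Let $\beta_1,\beta_2>0$. In Theorem~\ref{thm:main} and Corollary~\ref{cor:iso} it suffices that for each $f\in\cF$ there is $\delta>0$ with $F_1(tf)=F_2(tf)$ for $|t|<\delta$.
\item[(b)] Fix $\Omega$, $\Gamma_D$, $\Sigma$, $y$, $\eps$ and $\beta>0$. Let $U_{ad}$ be a compact set of pairs $\theta=(\sigma,u)$, where $u\in\R^{n+1}$ and $\sigma$ is positive on $\overline\Omega$ and lies in a fixed finite dimensional subspace of $W^{1,\infty}(\Omega)$. Let $F_\theta$ be the data for $M=\sigma M_0$ and the instants $u$. Then there are $f_1,\dots,f_m\in\cF$ and $C,\alpha>0$ with
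\[
|\theta-\theta'|\le C\Big(\sum_{i=1}^m|F_\theta(f_i)-F_{\theta'}(f_i)|^2\Big)^\alpha\qquad\text{for all }\theta,\theta'\in U_{ad}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For $\beta>0$ the left side of \eqref{eq:norm} is a real analytic map of $T\in X$, and in (b) also of $\sigma$, with values in $L^p(\Omega)$. The space $X$ does not depend on $\sigma$. The derivative with respect to $T$ is an operator $L_b$. By Lemma~\ref{lem:lin}(b) and the analytic implicit function theorem, $T$ depends analytically on its Dirichlet data and on $\sigma$. So $t\mapsto F_j(tf)$ is analytic on $\R$, which proves (a).

In (b) the functions $(\theta,\theta')\mapsto F_\theta(f)-F_{\theta'}(f)$ are analytic on the open set where $\sigma,\sigma'>0$. By Corollary~\ref{cor:iso} their common zero set is the diagonal. The ring of germs of analytic functions on a compact cube is Noetherian \cite{Fri}. Hence finitely many of these functions have the diagonal as their common zero set in a neighborhood of $U_{ad}\times U_{ad}$. By the \L ojasiewicz inequality \cite{BM}, the sum of their squares dominates, on $U_{ad}\times U_{ad}$, a multiple of a power of the distance to the diagonal.
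\end{proof}

The use of analyticity to reduce to finitely many experiments is well known, see \cite{Son}. It gives no bounds on $m$, $C$ or $\alpha$.

\subsection{Spherical pacing sites with constant instants}

In \cite{KT} each site carries a constant instant, and the sites in the experiments are balls. Pacing of this kind suffices. Let $\omega$ be an open ball with $\overline\omega\subset\Omega\setminus\{y\}$. An \emph{array} is a finite family of disjoint closed balls in $\omega$, each with a constant instant. We remove these balls from $\Omega$, add their boundaries to the sites, and solve \eqref{eq:intro}.

\begin{corollary}
Consider two configurations and an open ball $\omega$ with $\overline\omega\subset\Omega_j\setminus\{y_j\}$ for $j=1,2$. Suppose that the arrival times at $y_1$ and $y_2$ agree for every array in $\omega$. Then $\eps_1=\eps_2$, $\beta_1=\beta_2$, and there is a $C^{1,1}$ diffeomorphism $\Phi\colon\overline\Omega_1\setminus\omega\to\overline\Omega_2\setminus\omega$ satisfying \eqref{eq:gauge} with $\Sigma=\partial\omega$.
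\end{corollary}

\begin{proof}
We regard $\partial\omega$ as a site of $\Omega\setminus\overline\omega$ with instant zero, and as the pacing patch. By Theorem~\ref{thm:main} it is enough to obtain each $F(f)$ as a limit of arrival times for arrays which do not depend on the configuration.

Fix a smooth extension of $f$ to $\overline\omega$, and extend it further to $\phi\in C^\infty(\overline\Omega)$ with $\phi=u$ on $\Gamma_D$. For $\delta>0$ take the closed balls of radius $\delta/4$ about those $a\in\delta\mathbb Z^d$ with $B_{\delta/2}(a)\subset\omega$, and give them the instants $\phi(a)$. Let $E_\delta$ be their union, and let $T_\delta$ be the solution, extended to $E_\delta$ by these constants. Put
\[
\phi_\delta(x)=\phi(x)+\sum_a\chi\Big(\frac{x-a}\delta\Big)(\phi(a)-\phi(x)),
\]
where $\chi\in C_c^\infty(B_{1/2}(0))$ equals one on $B_{1/4}(0)$. Then $\phi_\delta\to\phi$ uniformly, $\nabla\phi_\delta$ is bounded, and $T_\delta=\phi_\delta$ on $E_\delta\cup\Gamma_D$.

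By \eqref{eq:secant}, $L_bT_\delta=\eps-\sqrt\gamma$ outside $E_\delta$ for some $b\in\cB$. Comparison with $\pm(\|\phi\|_\infty+|\eps-\sqrt\gamma|\,G_b1)$, where $G_b$ refers to $\Omega$, bounds $T_\delta$ uniformly. Testing the equation with $T_\delta-\phi_\delta$ then bounds $T_\delta$ in $H^1(\Omega)$. Let $T$ be a limit point, weakly in $H^1$ and strongly in $L^2$. The indicator function of $E_\delta$ converges weakly to a positive constant on $\omega$. Hence $T=\phi$ on $\omega$.

Away from $\overline\omega$ the convergence holds in $C^1$ up to $\partial\Omega$, by local $W^{2,p}$ estimates. So $T$ is a weak solution of the state equation in $\Omega\setminus\overline\omega$ with trace $f$ on $\partial\omega$. Since $H$ grows linearly, elliptic regularity gives $T\in W^{2,p}$ there, and thus $T=T_f$. It follows that $T_\delta(y)\to F(f)$.
\end{proof}

\subsection{Two models for which one recording point is not enough}

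Theorem~\ref{thm:main} depends both on the viscosity and on the square root. Let $\Omega$ be the unit ball, $\Sigma=\Gamma_0=\partial\Omega$, $u_0=0$, $y=0$ and $M=\sigma(|x|)I$. By the proof of Corollary~\ref{cor:iso}, two different profiles $\sigma$ are never related by a map satisfying \eqref{eq:gauge}. The data of \eqref{eq:state} therefore distinguish them.

In the inviscid model $|\nabla T|_M=1$, the first arrival time at the center is
\[
\min_{\partial\Omega}f+\int_0^1\sigma(t)^{-1/2}\dd t .
\]
In the model $-\eps\div(M\nabla T)+|\nabla T|_M^2=1$ of \cite{KNPT}, the function $v=e^{-T/\eps}$ solves the linear equation $-\eps^2\div(M\nabla v)+v=0$. By rotational symmetry,
\[
T(0)=-\eps\log\Big(\lambda(\sigma)\int_{\partial\Omega}e^{-f/\eps}\dd s\Big)
\]
with a number $\lambda(\sigma)>0$ which is independent of $f$.

In both models the data for all patterns depend on $\sigma$ only through one real number, and this number is continuous in $\sigma$. A continuous real function on an open subset of $\R^2$ is not injective. Hence already the family $\sigma(t)=\sigma_0+\sigma_1t^2$ with $\sigma_0,\sigma_1>0$ contains different profiles with identical data. The two viscous models compared in \cite{CGR,KT} thus behave very differently in this inverse problem.

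\begin{thebibliography}{99}\small

\bibitem{ABFPV} A.~Aspri, E.~Beretta, E.~Francini, D.~Pierotti, S.~Vessella: On an inverse problem with applications in cardiac electrophysiology. arXiv:2407.08863 (2024)

\bibitem{AIM} K.~Astala, T.~Iwaniec, G.~Martin: Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane. Princeton University Press (2009)

\bibitem{BFPS} E.~Beretta, E.~Francini, D.~Pierotti, E.~Sincich: Recovery of an anisotropic conductivity from the Neumann-to-Dirichlet map in a semilinear elliptic equation. arXiv:2602.11987 (2026)

\bibitem{BM} E.~Bierstone, P.~D.~Milman: Semianalytic and subanalytic sets. Publ. Math. IH\'ES \textbf{67}, 5--42 (1988)

\bibitem{CGR} P.~Colli Franzone, L.~Guerri, S.~Rovida: Wavefront propagation in an activation model of the anisotropic cardiac tissue: asymptotic analysis and numerical simulations. J. Math. Biol. \textbf{28}, 121--176 (1990)

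\bibitem{FPZ} C.~Fabre, J.-P.~Puel, E.~Zuazua: Approximate controllability of the semilinear heat equation. Proc. Roy. Soc. Edinburgh Sect. A \textbf{125}, 31--61 (1995)

\bibitem{FZ} L.~A.~Fern\'andez, E.~Zuazua: Approximate controllability for the semilinear heat equation involving gradient terms. J. Optim. Theory Appl. \textbf{101}, 307--328 (1999)

\bibitem{Fri} J.~Frisch: Points de platitude d'un morphisme d'espaces analytiques complexes. Invent. Math. \textbf{4}, 118--138 (1967)

\bibitem{Geb} B.~Gebauer: Localized potentials in electrical impedance tomography. Inverse Probl. Imaging \textbf{2}, 251--269 (2008)

\bibitem{GT} D.~Gilbarg, N.~S.~Trudinger: Elliptic Partial Differential Equations of Second Order, 2nd edn. Springer (1983)

\bibitem{GEASI} T.~Grandits, A.~Effland, T.~Pock, R.~Krause, G.~Plank, S.~Pezzuto: GEASI: Geodesic-based earliest activation sites identification in cardiac models. arXiv:2102.09962 (2021)

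\bibitem{GGPP} T.~Grandits, K.~Gillette, G.~Plank, S.~Pezzuto: Accurate and efficient cardiac digital twin from surface ECGs: insights into identifiability of ventricular conduction system. arXiv:2411.00165 (2024)

\bibitem{PIEMAP} T.~Grandits, S.~Pezzuto, J.~M.~Lubrecht, T.~Pock, G.~Plank, R.~Krause: PIEMAP: Personalized inverse Eikonal model from cardiac electro-anatomical maps. arXiv:2008.10724 (2020)

\bibitem{Gri} P.~Grisvard: Elliptic Problems in Nonsmooth Domains. Pitman (1985)

\bibitem{KoTa} H.~Koch, D.~Tataru: Carleman estimates and unique continuation for second-order elliptic equations with nonsmooth coefficients. Comm. Pure Appl. Math. \textbf{54}, 339--360 (2001)

\bibitem{KNPT} K.~Kunisch, A.~Neic, G.~Plank, P.~Trautmann: Inverse localization of earliest cardiac activation sites from activation maps based on the viscous Eikonal equation. J. Math. Biol. \textbf{79}, 2033--2068 (2019)

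\bibitem{KT} K.~Kunisch, P.~Trautmann: An inverse problem involving a viscous Eikonal equation with applications in electrophysiology. arXiv:2006.05481 (2020)

\bibitem{LLS} M.~Lassas, T.~Liimatainen, M.~Salo: The Poisson embedding approach to the Calder\'on problem. Math. Ann. \textbf{377}, 19--67 (2020)

\bibitem{Lin} Y.-H.~Lin: The anisotropic Calder\'on problem for quasilinear elliptic equations with local data. arXiv:2612.50962

\bibitem{OAI} OpenAI: Smooth anisotropic uniqueness in the Calder\'on problem from one boundary patch. Preprint, github.com/openai/math (2026)

\bibitem{Rud} W.~Rudin: Real and Complex Analysis, 3rd edn. McGraw-Hill (1987)

\bibitem{ST} M.~Salo, L.~Tzou: Inverse problems for semilinear elliptic PDE with measurements at a single point. arXiv:2202.05290 (2022)

\bibitem{Son} E.~D.~Sontag: For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. J. Nonlinear Sci. \textbf{12}, 553--583 (2002)

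\bibitem{Tzou} L.~Tzou: Determining Riemannian manifolds from nonlinear wave observations at a single point. arXiv:2102.01841 (2021)

\bibitem{Loc} The anisotropic Calder\'on problem and its linearizations from local boundary measurements. Preprint, arXiv:2612.32591 (2026)

\end{thebibliography}

\end{document}
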